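\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathbf D}
\newcommand{\He}{\mathrm{He}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Drift Estimation in Fractional SDE under Unknown Dependence]{On a Nearly Parametric Estimator of the Drift Parameter in Fractional SDE under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Brownian motion; Dependent copies; Wiener chaos; Small ball estimates; Minimax estimation}

\begin{abstract}
We observe $N$ solutions of $dX_t=\theta_0b(X_t)dt+\sigma dB_t$ on a fixed time interval. The driving fractional Brownian motions, of any Hurst index, are jointly Gaussian, and their cross-covariance functions are arbitrary and unknown. Suppose that the pairwise correlations stay away from $1$ and that their average tends to $0$, however slowly. If $b$ is not affine, we construct a computable estimator of $\theta_0$ with rate $N^{-1/2+o(1)}$. For a generic $b$, the same rate holds without the condition on the average. If $b$ is affine, no estimator has an error of smaller order than the correlations. The $o(1)$ cannot be removed, and for polynomially small correlations we find the exact asymptotic minimax variance. The main tool is a lower bound on the Wiener chaos expansion of the solution, valid for every non-affine drift.
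\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X^1,\dots,X^N$ be observed solutions of the equations
\begin{equation}\label{model}
X_t^i=x_0+\theta_0\int_0^tb(X_s^i)ds+\sigma B_t^i\ ;\quad t\in[0,T],\ i\in\{1,\dots,N\}.
\end{equation}
The constants $T>0$, $x_0\in\R$ and $\sigma\neq0$ are known, and so is $b\in C^2(\R)$, whose first two derivatives are bounded. The parameter $\theta_0$ lies in $\Theta=[\theta_{\min},\theta_{\max}]$, with $0<\theta_{\min}<\theta_{\max}$. Each $B^i$ is a fractional Brownian motion of known index $H\in(0,1)$, and $(B^1,\dots,B^N)$ is a Gaussian process. Its law, which we call the \emph{coupling}, is unknown, and no form is imposed on the functions $(s,t)\mapsto\E(B_s^iB_t^\ell)$.

Let $\rho_{i,\ell}\in[0,1]$ be the supremum of the correlations between a linear combination of values of $B^i$ and a linear combination of values of $B^\ell$. For $\rho\in[0,1)$ and $k\ge1$, put
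\[
\mathcal R_N(\rho):=\{(i,\ell):i\neq\ell,\ \rho_{i,\ell}>\rho\},\quad
N_\rho:=\frac{N^2}{N+|\mathcal R_N(\rho)|},\quad
v_k:=\frac1{N^2}\sum_{i,\ell=1}^N\rho_{i,\ell}^k.
\]
Thus $v_1$ is the average correlation. We write $\mathcal C_N(\rho)$ for the set of couplings such that $\rho_{i,\ell}\le\rho$ whenever $i\ne\ell$. On this set, $N_\rho=N$.

For a single long path, likelihood methods are studied in Kleptsyna \& Le Breton \cite{KLB} and Tudor \& Viens \cite{TV}, and least squares in Hu et al.\ \cite{HNZ}. For independent copies on a fixed interval, see Comte \& Genon-Catalot \cite{CGC} when $H=1/2$ and Comte \& Marie \cite{CM21} when $H>1/2$. Our starting point is Marie \cite{M23}, where the Skorokhod least squares statistic is turned into a computable fixed point estimator for $H>1/2$, $b'\le0$ and small $T$. Amorino et al.\ \cite{ACM} extend this construction to $H>1/3$ and to multiplicative noise, for independent copies.

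With dependent copies, the available bounds grow with the total amount of correlation. The quadratic risk in \cite{M23} is bounded by a multiple of
\[
\frac1{N_0}=\frac1N\left(1+\frac{|\mathcal R_N(0)|}N\right),
\]
so most pairs must be exactly independent. For Brownian motions such that $\E(B^i_sB^\ell_t)=R_{i,\ell}(s\wedge t)$, in which case $\rho_{i,\ell}=|R_{i,\ell}|$, Comte \& Marie \cite{CM23} obtain a variance term proportional to $v_1$ under a sparsity condition on $R$. A similar term appears in Marie \cite{M25} for a deterministic drift. Comte \& Neubert \cite{CN} treat a regression model with a common noise of known strength. A constant matrix $R$ can be read from the cross-variations of the paths (see \cite{M23}, Remark 2.1), and a procedure may then use it. A general coupling is not described by such a matrix:
\begin{itemize}
\item Patients in a clinical trial may share a slowly varying environment, so that only the first few Karhunen-Lo\`eve coefficients of the $B^i$'s are correlated. The law of the sample can then be equivalent to that of independent copies, and the paths do not determine the correlations.
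\item Assets may react to the same factors with unknown delays and with exposures that vary in time. Each pair then has its own unknown cross-covariance function.
\end{itemize}
We show that such a dependence costs almost nothing in rate when the equation is nonlinear. Our results are the following.
\begin{enumerate}
\item Let $b$ be non-affine, and fix any $\rho\in(0,1)$. If $v_1\le r_N$ for a given sequence $r_N\to0$, however slow, then a computable estimator satisfies
\[
|\widetilde\theta_N-\theta_0|=O_\PP\left(N_\rho^{-1/2}e^{(\log N_\rho)^{1/2+\varepsilon}}\right)\quad\text{for every }\varepsilon>0
\]
(Theorem \ref{main}). So, in probability and up to a subpolynomial factor, the rate of \cite{M23} holds when only the pairs with correlation above $0.99$, say, are counted. There is no restriction on $H$, on $T$ or on the sign of $b'$.
\item For a Baire-generic $b$, the condition on $v_1$ can be dropped: the rate $N^{-1/2+o(1)}$ holds uniformly over $\mathcal C_N(\rho)$ for every $\rho<1$ (Theorem \ref{generic}). The law of large numbers fails on this class.
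\item On $\mathcal C_N(N^{-s})$ with $1/(K+1)<s<1/K$, the optimal rate for a non-affine $b$ is $N^{-1/2}$. The efficient information is the part of the Fisher information carried by the Wiener chaoses of order larger than $K$ (Theorems \ref{clt} and \ref{lower}). It follows that the subpolynomial factor in the first two results cannot be replaced by a constant.
\item If $b$ is affine, the minimax error on $\mathcal C_N(r)$ is at least of order $r$, whatever $N$ is (Proposition \ref{affine}).
\end{enumerate}
For instance, on $\mathcal C_N(1/\log N)$, the parameter of the Ornstein-Uhlenbeck process cannot be estimated faster than $1/\log N$, whereas the rate is $N^{-1/2+o(1)}$ for every non-affine drift.

The Skorokhod correction removes the chaos of order $0$ from an estimating function. We remove more and more chaoses, and read the $j$-th binary digit of $\theta_0$ in a chaos of order larger than $j\log j$. It is classical that a high Hermite rank weakens Gaussian dependence: see Gebelein \cite{G} and Breuer \& Major \cite{BM}, as well as Efron \cite{E} and Azriel \& Schwartzman \cite{AS} for unstructured correlations. Projecting finitely many polynomial directions out of a score is also a known remedy for nuisance parameters (Waterman \& Lindsay \cite{WL}, Bonhomme et al.\ \cite{BJW}), and we use Le Cam's discretized Newton step (see \cite{V}, Section 5.7).

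Two difficulties arise when the order tends to infinity. First, information must remain in the high chaoses. Proposition \ref{tail} shows that the chaos truncation error of the solution at order $K$ is at least $\exp(-K^{1/2+o(1)})$, which is much larger than $\rho^K$. Upper bounds on such errors are given by Huschto et al.\ \cite{HPS}. Second, the derivative of the estimating function may fluctuate far more than its mean. Proposition \ref{smallball} keeps it away from $0$. This is a dimension-free small ball estimate in the spirit of Carbery \& Wright \cite{CW} and Nazarov et al.\ \cite{NSV}.

\section{Basics on Wiener chaos and dependent copies}
The constants $c,C>0$ may change from line to line. They may depend on the known quantities in (\ref{model}), on $\Theta$, and on $\rho,\eta,\varepsilon$ when these appear. They never depend on $N$, $\theta_0$ or the coupling. The $\mathbb L^q$ norm on a probability space is $\|.\|_q$, and $\|.\|:=\|.\|_2$.

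\subsection{The score of one copy}
Let $\mathbb W$ be the space of continuous paths on $[0,T]$ starting from $0$, let $\gamma$ be the law of the fractional Brownian motion $B$, and let $\K\subset\mathbb W$ be its Cameron-Martin space. Every $e\in\K$ satisfies $|e_t-e_s|\le|t-s|^H|e|_\K$. The Volterra representation $B_t=\int_0^tK_H(t,s)dW_s$ provides a Brownian motion $W$ with the same filtration and Gaussian space as $B$. It also provides an isometry $K_H^{-1}:\K\to\mathbb L^2([0,T])$ which preserves adaptedness. Fix $\kappa\in((H-1/2)_+,H)$. The formulas for $K_H^{-1}$ in Nualart \& Ouknine \cite{NO} give
\begin{equation}\label{embedding}
\left|\int_0^.g(s)ds\right|_\K\le C\|g\|_{C^\kappa},
\end{equation}
where the H\"older norm includes the uniform norm. In particular, $\K$ is dense in $\mathbb W$ and $\gamma$ has full support.

We refer to Nualart \cite{N} for Malliavin calculus. The derivative $\D$ takes its values in $\K$, and $\D_e$ is the derivative along $e$. The $k$-th chaos of $\mathbb L^2(\gamma)$ is $\mathcal H_k$, the projection onto it is $\Pi_k$, and $\Pi_{>K}:=\sum_{k>K}\Pi_k$. For $t\in[0,1]$, the operator $\mathbf T_t:=\sum_kt^k\Pi_k$ satisfies Mehler's formula and Nelson's inequality:
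\[
\mathbf T_tF(w)=\int F(tw+\sqrt{1-t^2}\,w')\gamma(dw'),\qquad
\|\mathbf T_{(q-1)^{-1/2}}F\|_q\le\|F\|\quad(q\ge2).
\]
A \emph{cylindrical polynomial} is a polynomial in finitely many values of the path. The cylindrical polynomials belonging to $\mathcal H_k$ are dense in $\mathcal H_k$.

Let $X^\theta(w)$ be the solution of (\ref{model}) with parameter $\theta$ and driving path $w\in\mathbb W$. Define
\[
Y_\theta(x):=\frac1\sigma\left(x-x_0-\theta\int_0^.b(x_s)ds\right),\qquad
a_\theta(w):=\frac1\sigma\int_0^.b(X_s^\theta(w))ds.
\]
The residual map $Y_\theta$ is the inverse of $X^\theta$, and
\begin{equation}\label{residual}
Y_{\theta-h}(X^\theta(w))=w+ha_\theta(w).
\end{equation}
For $\theta,\theta'\in\Theta^+:=[\theta_{\min}/2,2\theta_{\max}]$, Gronwall's lemma and (\ref{embedding}) yield
\[
|a_\theta(w)|_\K\le C(1+\|w\|_{C^\kappa}),\qquad
|a_\theta(w)-a_{\theta'}(w)|_\K\le C|\theta-\theta'|(1+\|w\|_{C^\kappa})^2.
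\]
By Fernique's theorem,
\begin{equation}\label{fernique}
\gamma(e^{c|a_\theta|_\K^2})\le C\quad\text{and}\quad\||a_\theta|_\K\|_q\le C\sqrt q\quad(q\ge1).
\end{equation}
The \emph{score} $S_\theta$ is the Skorokhod integral of $a_\theta$. Since $a_\theta$ is adapted, it equals the It\^o integral $\int_0^T(K_H^{-1}a_\theta)(t)dW_t$. The projections $\Pi_k$ preserve adaptedness. Hence duality and It\^o's isometry give, for every cylindrical polynomial $F$,
\begin{equation}\label{score}
\gamma(FS_\theta)=\gamma(\langle\D F,a_\theta\rangle_\K),\quad
\|\Pi_{k+1}S_\theta\|=\||\Pi_ka_\theta|_\K\|,\quad
\|S_\theta-S_{\theta'}\|\le C|\theta-\theta'|.
\end{equation}
For small $|h|$, Novikov's condition holds by (\ref{fernique}). By Girsanov's theorem \cite{NO}, the law of $Y_\theta(X^{\theta+h}(B))$ then has the following density with respect to $\gamma$:
\begin{equation}\label{girsanov}
L_h=\exp\left(hS_\theta-\tfrac12h^2|a_\theta|_\K^2\right)=1+hS_\theta+o(h)\quad\text{in }\mathbb L^2(\gamma).
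\end{equation}
The expansion follows from dominated convergence, because $\gamma(e^{uS_\theta})^2\le\gamma(e^{2u^2|a_\theta|_\K^2})$ is finite for small $|u|$.

\subsection{Empirical means and the auxiliary estimator}
For $F\in\mathbb L^2(\gamma)$ and $\rho\in(0,1)$, put
\[
\mu_N(F):=\frac1N\sum_{i=1}^NF(B^i)\quad\text{and}\quad[F]_\rho:=\|\mathbf T_{\rho^{1/4}}F\|.
\]
The next statement is a form of Gebelein's inequality. We set $v_0:=1$.

\begin{proposition}\label{gebelein}
The variable $\mu_N(\Pi_kF)$ belongs to the $k$-th chaos of $(B^1,\dots,B^N)$, and
\[
\|\mu_N(\Pi_kF)\|^2\le v_k\|\Pi_kF\|^2,\qquad v_k\le\rho^k+\frac1{N_\rho}.
\]
Consequently, ${\rm var}(\mu_N(F))\le v_1\|F\|^2$ and $\|\mu_N(F)\|\le[F]_\rho+N_\rho^{-1/2}\|F\|$.
\end{proposition}

\begin{proof}
The Wiener integral with respect to $B^i$ is an isometry $\iota_i$ from $\K$ into the Gaussian space of the sample, and $\|\iota_i^*\iota_\ell\|_{\rm op}=\rho_{i,\ell}$. If $G\in\mathcal H_k$ has symmetric kernel $f$, then $G(B^i)$ is the multiple integral with kernel $\iota_i^{\otimes k}f$. Therefore
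\begin{equation}\label{covariance}
|\E(G(B^i)G(B^\ell))|=k!\,|\langle f,(\iota_i^*\iota_\ell)^{\otimes k}f\rangle|\le\rho_{i,\ell}^k\|G\|^2.
\end{equation}
Sum over $(i,\ell)$, and bound $\rho_{i,\ell}$ by $1$ on the diagonal and on $\mathcal R_N(\rho)$, and by $\rho$ elsewhere. The last two claims follow from the orthogonality of the chaoses.
\end{proof}

A first estimator is obtained by maximizing the likelihood as if the copies were independent (compare with \cite{TV}). Let $Q^i:=K_H^{-1}(\sigma^{-1}\int_0^.b(X_s^i)ds)$. Let $Z^i$ be the image of $\sigma^{-1}(X^i-x_0)$ under the linear transformation which recovers $W$ from $B$, so that $dZ^i_t=\theta_0Q_t^idt+dW_t^i$. Then
\begin{equation}\label{pilot}
\widehat\theta_N:=\frac{\sum_i\int_0^TQ_t^idZ_t^i}{\sum_i\int_0^T(Q_t^i)^2dt}
=\theta_0+\frac{\mu_N(S_{\theta_0})}{\mu_N(|a_{\theta_0}|_\K^2)},
\end{equation}
where each integral is taken in the filtration of its own copy, and $\widehat\theta_N:=0$ if the denominator vanishes. If $b\not\equiv0$, the function $\theta\mapsto\gamma(|a_\theta|_\K^2)$ is continuous and positive on $\Theta$. Chebyshev's inequality, applied to the numerator and to the denominator, then gives
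\begin{equation}\label{pilotbound}
\PP(|\widehat\theta_N-\theta_0|>x)\le Cv_1x^{-2}\ ;\quad x\in(0,1].
\end{equation}

\section{Case of a non-affine drift}
In this section, $b'$ is not constant. We use Cartan's minimum modulus theorem several times, in the following form (Levin \cite{L}, Lecture 11, Theorem 4).

\begin{lemma}\label{cartan}
There is an absolute constant $\mathfrak a>e$ with the following property. Let $f$ be an entire function with $f(z_0)\ne0$ and $|f|\le M$ on $\{|z-z_0|\le2eR\}$, and let $u\in(0,1)$. Then
\[
\log\frac M{|f(z)|}\le\log\frac{\mathfrak a}u\cdot\log\frac M{|f(z_0)|}
\]
on $\{|z-z_0|\le R\}$, outside a family of discs whose radii add up to at most $uR$.
\end{lemma}

\subsection{A lower bound on the chaos expansion of the solution}
We begin in dimension one. A nonconstant bounded function and its exponential cannot both be too close to polynomials.

\begin{lemma}\label{onedim}
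Let $\eta\in(0,1/2)$, and let $K$ run through an infinite set of integers. Let $\lambda_K:\R\to\R$ be uniformly bounded and uniformly Lipschitz functions which converge pointwise to $\lambda$. Assume that there are real polynomials $P_K,R_K$ of degree at most $K$ such that, in $\mathbb L^2(\mathcal N(0,1))$,
\[
\|\lambda_K-P_K\|+\|e^{\lambda_K}-R_K\|\le\exp(-cK^{1/2+\eta}).
\]
Then $\lambda$ is constant.
\end{lemma}

\begin{proof}
Write $P=P_K$, $R=R_K$, $L=K^{1/2+\eta}$ and $r=K^{\eta/2}$, so that $r^2+r\sqrt K=o(L)$. A quantity is called \emph{small} if it is at most $e^{-c'L}$ for some $c'>0$ and all large $K$.

\smallskip\noindent{\bf Step 1.} We show that $E:=R'-P'R$ is uniformly small on $\{|z|\le r\}$. A polynomial $Q$ of degree at most $K$ satisfies $\|Q'\|\le\sqrt K\|Q\|$, by its Hermite expansion. It also satisfies $|Q(0)|\le C(\|Q\|+\|Q'\|)$, by Sobolev's inequality on $[-1,1]$. Applying these bounds to the derivatives of $Q$ and summing the Taylor series, we get
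\[
|Q(z)|\le C\sqrt Ke^{\sqrt K|z|}\|Q\|\ ;\quad z\in\mathbb C.
\]
So $P$, $R$ and their first two derivatives are bounded by $e^{o(L)}$ on $\{|z|\le20r\}$.

On $I:=[-r,r]$, the functions $P-\lambda_K$ and $R-e^{\lambda_K}$ are small in $\mathbb L^2(I,dx)$ and have Lipschitz constant at most $e^{o(L)}$. Hence they are uniformly small, and so is $\psi:=R-e^P$. On $I$, we have $|\psi''|\le e^{o(L)}$, and $\sup|\psi'|\le2y^{-1}\sup|\psi|+y\sup|\psi''|$ for $y\in(0,1]$. Thus $\psi'$ is small on $I$, and so is $E=\psi'-P'\psi$.

If $E\not\equiv0$, let $z_0$ maximize $|E|$ on $\{|z|\le r\}$. Apply Lemma \ref{cartan} at $z_0$, with radius $2r$, $u=1/8$ and $1\le M=e^{o(L)}$. The exceptional discs cannot cover $I$. So some $x\in I$ satisfies $\log(M/|E(x)|)\le C\log(M/|E(z_0)|)$, and $|E(z_0)|$ is small.

\smallskip\noindent{\bf Step 2.} Since $R(0)$ stays away from $0$, Lemma \ref{cartan}, applied to $R$ at $0$ with radius $r$ and $u=1/8$, provides a circle $\{|z|=r'\}$ with $r'\in[r/2,r]$ on which $|R|\ge e^{-o(L)}$. The number of zeros of $R$ inside this circle is
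\[
\frac1{2\pi\mathrm i}\oint\frac{R'}R=\frac1{2\pi\mathrm i}\oint\frac ER,
\]
which tends to $0$ by Step 1. For large $K$, we can therefore write $R=e^g$ on $\{|z|<r/2\}$, where $g$ is holomorphic, real on the real axis, and such that $g(0)=O(1)$ and ${\rm Re}\,g\le L$. By Carath\'eodory's inequality, the $l$-th Taylor coefficient of $g$ is at most $2(L-g(0))(r/2)^{-l}$ in modulus, for $l\ge1$.

Fix an integer $d\ge2/\eta$, so that $Lr^{-d}\to0$. At each fixed $x\in\R$, the difference between $g(x)$ and its Taylor polynomial of degree $d$ tends to $0$, while $g(x)=\log R(x)\to\lambda(x)$. Thus $\lambda$ is a pointwise limit of polynomials of degree at most $d$. It is a bounded polynomial, hence a constant.
\end{proof}

The lemma applies to the equation because the Jacobian of the flow is an exponential, whose logarithm is a limit of sums of Jacobians over short intervals.

\begin{proposition}\label{tail}
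Let $\eta\in(0,1/2)$. For all large enough $K$ and every $\theta\in\Theta^+$,
\[
\sup_{t\le T}\|\Pi_{>K}X_t^\theta\|\ge e^{-K^{1/2+\eta}}\quad\text{and}\quad
\max_{k>K}\frac{\|\Pi_kS_\theta\|}k\ge e^{-K^{1/2+\eta}}.
\]
\end{proposition}

\begin{proof}
Put $J_{s,t}^\theta:=\exp(\theta\int_s^tb'(X_u^\theta)du)$ and $V_\theta:=\log J_{0,T}^\theta$. By Gronwall's lemma, $|\D_e^lX_t^\theta|\le C\|e\|_\infty^l$ for $l=1,2$. In particular,
\begin{equation}\label{sobolev}
\sum_kk\|\Pi_kX_t^\theta\|^2=\gamma(|\D X_t^\theta|_\K^2)\le C.
\end{equation}
When $e$ is continuously differentiable, the variation of constants gives
\begin{equation}\label{variation}
\D_eX_t^\theta=\sigma\int_0^tJ_{u,t}^\theta\dot e_udu.
\end{equation}

\smallskip\noindent{\bf Step 1.} Let $K\ge2$ and $\epsilon\in(0,1]$, and assume that $\sup_t\|\Pi_{>K}X_t^\theta\|\le\epsilon$. We claim that
\begin{equation}\label{both}
\|\Pi_{\ge K}e^{V_\theta}\|+\|\Pi_{\ge K}V_\theta\|\le C\epsilon^{1/12}.
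\end{equation}
Let $|e|_\K=1$ and $G:=\Pi_{>K}X_t^\theta$. For $l=1,2$, the variable $\D_e^lG=\Pi_{>K-l}\D_e^lX_t^\theta$ has norm at most $C$. Write $B=B^\perp+\zeta e$, where $\zeta$ is standard normal and independent of $B^\perp$. Let $G_m(B^\perp)$ be the coefficients of $G$ in the orthonormal Hermite polynomials of $\zeta$. By the Cauchy-Schwarz inequality,
\[
\|\D_eG\|^2=\sum_mm\|G_m\|^2\le\|G\|\left(\|\D_eG\|^2+\|\D_e^2G\|^2\right)^{1/2}\le C\epsilon.
\]
By homogeneity, $\|\Pi_{\ge K}\D_eX_t^\theta\|\le C|e|_\K\sqrt\epsilon$ for all $e\in\K$.

Let $\delta:=\epsilon^{1/6}$. If $t-s\ge\delta$, take for $\dot e$ a smooth probability density supported in $[s,s+\delta]$, with $C^1$ norm at most $C\delta^{-2}$. Then $|e|_\K\le C\delta^{-2}$ by (\ref{embedding}), and $|\sigma^{-1}\D_eX_t^\theta-J_{s,t}^\theta|\le C\delta$ by (\ref{variation}). If $t-s<\delta$, then $|J_{s,t}^\theta-1|\le C\delta$. In both cases,
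\[
\|\Pi_{\ge K}J_{s,t}^\theta\|\le C\epsilon^{1/6}.
\]
This bounds the first term of (\ref{both}). For the second one, let $t_l=lT/m$. Uniformly on $\mathbb W$,
\[
V_\theta=\sum_{l=0}^{m-1}(J_{t_l,t_{l+1}}^\theta-1)+O(1/m).
\]
The choice $m=\lceil\epsilon^{-1/12}\rceil$ proves (\ref{both}).

\smallskip\noindent{\bf Step 2.} Suppose that the first inequality of the proposition fails for infinitely many $K$, at parameters $\theta_K$. We may assume that $\theta_K\to\theta\in\Theta^+$. Fix a unit vector $e\in\K$, and put $\lambda_K(z):=V_{\theta_K}(B^\perp+ze)$. These functions are uniformly bounded and Lipschitz, and they converge to $z\mapsto V_\theta(B^\perp+ze)$.

Given $B^\perp$, an element of $\bigoplus_{k<K}\mathcal H_k$ is a polynomial in $\zeta$ of degree less than $K$. Use (\ref{both}) with $\epsilon=\exp(-K^{1/2+\eta})$. Fubini's theorem, Markov's inequality and the Borel-Cantelli lemma show that the assumption of Lemma \ref{onedim} holds almost surely for large $K$, with $c=1/25$. So $V_\theta(w+ze)=V_\theta(w)$ for $\gamma$-almost every $w$ and all $z$. By continuity, this holds for every $w\in\mathbb W$.

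Since $e$ is arbitrary and $\K$ is dense, $V_\theta$ is constant on $\mathbb W$. Now $\theta\neq0$, and $X^\theta$ maps $\mathbb W$ onto the continuous paths $x$ starting from $x_0$. Hence $\int_0^Tb'(x_u)du$ is the same for all such paths. This forces $b'$ to be constant, a contradiction.

\smallskip\noindent{\bf Step 3.} Apply the first inequality with $\eta/2$ in place of $\eta$. There is a time $t$ such that $\|\Pi_{>K}X_t^\theta\|\ge\epsilon:=\frac12\exp(-K^{1/2+\eta/2})$. By (\ref{sobolev}), $\|\Pi_{>M}X_t^\theta\|^2\le\epsilon^2/2$ for an integer $M\le C\epsilon^{-2}$. So $\|\Pi_kX_t^\theta\|\ge c\epsilon^2$ for some $k\in(K,M]$. Since $X^\theta(w)=x_0+\sigma\theta a_\theta(w)+\sigma w$ and $k\ge2$, (\ref{score}) gives $\|\Pi_kX_t^\theta\|\le C\|\Pi_{k+1}S_\theta\|$. Therefore $\|\Pi_{k+1}S_\theta\|/(k+1)\ge c\epsilon^4$, which proves the second inequality for large $K$.
\end{proof}

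\subsection{A small ball estimate for empirical means}
In the next proposition, the standard deviation of $\mu_N(F)$ may be exponentially larger than its expectation. We use analyticity along rotations of the sample in place of concentration.

\begin{proposition}\label{smallball}
Let $\rho\in(0,1)$ and $\Lambda\ge1$, and let $F\in\mathbb L^2(\gamma)$ satisfy $[F]_\rho\le e^\Lambda$ and $|\gamma(F)|\ge e^{-\Lambda}$. For every coupling and every $x\in[0,\Lambda]$,
\[
\PP(|\mu_N(F)|\le e^{-x\Lambda})\le C\sqrt\Lambda\,e^{-cx}+\frac{2e^{2x\Lambda}\|F\|^2}{N_\rho},
\]
where $c$ and $C$ depend only on $\rho$.
\end{proposition}

\begin{proof}
We may assume that $x$ exceeds a constant depending on $\rho$. Let $d$ be the largest integer such that $\rho^d\ge1/N_\rho$. Put $Z_k:=\mu_N(\Pi_kF)$ and $Z:=\sum_{k\le d}Z_k$. By Proposition \ref{gebelein},
\[
\|\mu_N(F)-Z\|^2\le\frac{2\|F\|^2}{N_\rho},\qquad\|Z\|\le\sqrt2e^\Lambda,\qquad\|Z_k\|\le\sqrt2\rho^{k/4}e^\Lambda\quad(k\le d).
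\]
By Markov's inequality, it suffices to prove that $p:=\PP(|Z|\le2e^{-x\Lambda})\le C\sqrt\Lambda e^{-cx}$.

\smallskip\noindent{\bf Step 1.} Let $\mathbf B=(B^1,\dots,B^N)$, let $\mathbf B'$ be an independent copy of $\mathbf B$, and put
\[
f(\omega):=Z(\mathbf B\cos\omega+\mathbf B'\sin\omega).
\]
The contribution $f_k$ of $Z_k$ has a version which is a trigonometric polynomial of degree at most $k$. For real $\omega$, the variable $f_k(\omega)$ has the law of $Z_k$. Let $s:=\frac18\log(1/\rho)$, and let $M$ be the supremum of $|f|$ on $\{|{\rm Im}\,\omega|\le s\}$. The Cauchy-Schwarz inequality and Parseval's identity give
\[
\E(M)\le\sum_{k\le d}\sqrt{2k+1}\,e^{ks}\|Z_k\|\le Ce^\Lambda.
\]
The event $A:=\{|f(0)|\ge e^{-\Lambda}/2\}$ depends only on $\mathbf B$. From $e^{-\Lambda}\le\E|Z|\le e^{-\Lambda}/2+\|Z\|\PP(A)^{1/2}$, we get $\PP(A)\ge e^{-4\Lambda}/8$. Hence $\PP(M>e^{6\Lambda}\mid A)\le Ce^{-\Lambda}$.

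\smallskip\noindent{\bf Step 2.} We work on $A\cap\{M\le e^{6\Lambda}\}$. Put $m(\omega):=\log(e^{6\Lambda}/|f(\omega)|)$, so that $m(0)\le8\Lambda$, and let $R:=1\wedge(s/(2e))$. If $\omega$ is real and $f(\omega)\ne0$, Lemma \ref{cartan} with $u=1/16$ gives a point $\omega'\in[\omega+R/4,\omega+R/2]$ such that $m(\omega')\le Cm(\omega)$. After a number of steps bounded in terms of $\rho$, we reach $\omega_*$ with $|\omega_*-\pi/2|\le R/2$ and $m(\omega_*)\le C_1\Lambda$.

Apply the lemma once more at $\omega_*$, with $u:=\mathfrak ae^{-x/C_1}$. Since $x$ is large, $y:=\sqrt u\le R/2$. We find that $m\le x\Lambda$ on $[\pi/2-y,\pi/2]$, outside a set of Lebesgue measure at most $2u$. Wherever $m\le x\Lambda$, we have $|f|>2e^{-x\Lambda}$. Together with Step 1, this gives
\begin{equation}\label{average}
\frac1y\int_{\pi/2-y}^{\pi/2}\PP(|f(\omega)|\le2e^{-x\Lambda}\mid A)d\omega\le2y+Ce^{-\Lambda}.
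\end{equation}

\smallskip\noindent{\bf Step 3.} It remains to remove the conditioning. Let $\chi:=\mathbf 1_{\{|Z|\le2e^{-x\Lambda}\}}-p$ and $t:=\cos\omega\in[0,y]$. By Mehler's formula on the Gaussian space of $\mathbf B$, the integrand of (\ref{average}) equals $p+\E(\mathbf T_t\chi\mid A)$. Take $q:=1+\Lambda$. If $t\sqrt\Lambda\le1$, Nelson's inequality and $\E(\chi)=0$ give
\[
\|\mathbf T_t\chi\|_q\le\|\mathbf T_{t\sqrt\Lambda}\chi\|\le t\sqrt\Lambda.
\]
The resulting bound also holds if $t\sqrt\Lambda>1$, because $|\chi|\le1$. By H\"older's inequality,
\[
|\E(\mathbf T_t\chi\mid A)|\le\PP(A)^{-1/q}\,t\sqrt\Lambda\le e^4y\sqrt\Lambda.
\]
Thus $p\le e^4y\sqrt\Lambda+2y+Ce^{-\Lambda}$, and we conclude by using $x\le\Lambda$.
\end{proof}

\subsection{A computable estimator}
For a cylindrical polynomial $F$ and $\theta\in\R$, define
\[
U_N(F,\theta):=\frac1N\sum_{i=1}^NF(Y_\theta(X^i)),\qquad D_N(F,\theta):=-\partial_\theta U_N(F,\theta),
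\]
and the Newton map
\[
\Phi_N(F,\theta):=\theta+\frac{U_N(F,\theta)}{D_N(F,\theta)},
\]
with $\Phi_N(F,\theta):=\theta$ if the denominator vanishes. These statistics involve only the values of $X^i$ and $\int_0^.b(X_s^i)ds$ at finitely many times.

To study them, put $h:=\theta_0-\theta$, $G_h(w):=F(w+ha_{\theta_0}(w))$ and $G_h':=\partial_hG_h$. By (\ref{residual}), $D_N(F,\theta)=\mu_N(G_h')$. When this quantity is not zero,
\begin{equation}\label{newton}
\Phi_N(F,\theta)-\theta_0=\frac{\mu_N(G_h-hG_h')}{\mu_N(G_h')}.
\end{equation}

\begin{lemma}\label{taylor}
If $F$ has degree at most $k$, with $k\ge1$, and if $k|h|\le c$, then
\begin{gather*}
\|G_h-hG_h'-F\|\le Ck^2h^2\|F\|,\qquad\|G_h'\|\le Ck\|F\|,\\
|\gamma(G_h')-\gamma(FS_{\theta_0})|\le Ck^2|h|\,\|F\|.
\end{gather*}
\end{lemma}

\begin{proof}
We have $G_h=\sum_{l=0}^kh^lg_l$, where $g_l:=\langle\D^lF,a_{\theta_0}^{\otimes l}\rangle/l!$. Let $q:=2+2/k$. By Nelson's inequality, the $\mathbb L^q$ norm of a polynomial of degree at most $k$ is at most $(q-1)^{k/2}\le e$ times its $\mathbb L^2$ norm. Minkowski's inequality extends this to Hilbert-valued polynomials. So $\|\D^lF\|_q\le e\|\D^lF\|\le ek^{l/2}\|F\|$. Since $1/q+1/(2k+2)=1/2$, H\"older's inequality and (\ref{fernique}) give, for $l\ge1$,
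\[
\|g_l\|\le\frac{ek^{l/2}}{l!}\left(C\sqrt{l(2k+2)}\right)^l\|F\|\le(C'k)^l\|F\|.
\]
Moreover, $g_0=F$, and $\gamma(g_1)=\gamma(FS_{\theta_0})$ by (\ref{score}). The three bounds follow by summing over $l$, when $C'k|h|\le1/2$.
\end{proof}

For $\theta\in\R$ and an integer $j\ge2$, let $k(\theta,j)$ be the smallest integer $k>j\log j$ which maximizes $\|\Pi_kS_\theta\|/k$. Fix a cylindrical polynomial $F_{\theta,j}\in\mathcal H_{k(\theta,j)}$ such that
\[
\|F_{\theta,j}\|=1\quad\text{and}\quad\gamma(F_{\theta,j}S_\theta)\ge\tfrac12\|\Pi_{k(\theta,j)}S_\theta\|.
\]
These polynomials are deterministic, and depend only on the model for one copy. Given an auxiliary estimator $\widehat\theta$ and an integer $j_0\ge2$, we proceed as follows.
\begin{itemize}
\item Let $\vartheta_{j_0}$ be the point of $2^{-j_0}\mathbb Z$ nearest to $\widehat\theta$.
\item For $j\ge j_0$, let $\vartheta_{j+1}$ be the point of $\{\vartheta_j-2^{-j-1},\vartheta_j,\vartheta_j+2^{-j-1}\}$ nearest to $\Phi_N(F_{\vartheta_j,j},\vartheta_j)$.
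\item Put $\widetilde\theta_N:=\vartheta_{j_0+\lceil\log_2N\rceil}$.
\end{itemize}
Ties are broken to the left. The procedure uses neither $\rho$, nor $N_\rho$, nor the coupling.

\begin{theorem}\label{main}
Let $b$ be non-affine, $\rho\in(0,1)$ and $\varepsilon\in(0,1/2)$. There is a constant $C$ such that, for every $N$, every coupling, every $\theta_0\in\Theta$, every $j_0\ge2$ and every auxiliary estimator $\widehat\theta$,
\[
\PP\left(|\widetilde\theta_N-\theta_0|>C\frac{e^{(\log N_\rho)^{1/2+\varepsilon}}}{\sqrt{N_\rho}}\right)
\le\PP(|\widehat\theta-\theta_0|>2^{-j_0-1})+Ce^{-j_0^{\varepsilon/4}}.
\]
In particular, assume that $v_1\le r\le1$, and take the estimator (\ref{pilot}) and $j_0=2+\lfloor\frac14\log_2(1/r)\rfloor$. Then the right-hand side is at most $C\exp(-c(\log(1/r))^{\varepsilon/4})$.
\end{theorem}

\begin{proof}
By enlarging $C$, we may assume that $j_0$ exceeds any given constant. Put
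\[
\eta:=\varepsilon/4,\qquad n:=N_\rho,\qquad\Lambda_j:=j^{1/2+\eta},\qquad\tau_j:=\exp(-j^{1/2+3\eta}).
\]
Note that $\tau_j=e^{-o(j)}$. An integer $j\ge1$ is called \emph{admissible} if $n^{-1/2}\le2^{-j}\tau_j^2$.

\smallskip\noindent{\bf Step 1.} Let $j\ge j_0$ be admissible, and let $\theta$ be deterministic with $|\theta-\theta_0|\le2^{-j}$. We prove that
\begin{equation}\label{digit}
\PP(|\Phi_N(F_{\theta,j},\theta)-\theta_0|>2^{-j-2})\le Ce^{-cj^{2\eta}}.
\end{equation}
Write $F=F_{\theta,j}$ and $k=k(\theta,j)$. Since $\theta\in\Theta^+$, Proposition \ref{tail} with exponent $\eta/2$ gives $\|\Pi_kS_\theta\|/k\ge e^{-o(\Lambda_j)}$, uniformly in $\theta$. As $\|S_\theta\|\le C$, it follows that $k\le e^{o(\Lambda_j)}$ and $\gamma(FS_\theta)\ge e^{-o(\Lambda_j)}$. By (\ref{score}) and Lemma \ref{taylor},
\[
\gamma(G_h')\ge e^{-\Lambda_j},\qquad\|G_h'\|\le e^{\Lambda_j},\qquad\|G_h-hG_h'-F\|\le e^{\Lambda_j}4^{-j}.
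\]
For the denominator of (\ref{newton}), Proposition \ref{smallball} with $\Lambda=\Lambda_j$ and $x=j^{2\eta}$ yields
\[
\PP(|\mu_N(G_h')|\le\tau_j)\le C\sqrt{\Lambda_j}e^{-cj^{2\eta}}+\frac{2e^{2\Lambda_j}}{n\tau_j^2}
\le C\sqrt{\Lambda_j}e^{-cj^{2\eta}}+2\cdot4^{-j}.
\]
For the numerator, we use $F\in\mathcal H_k$ with $k>j\log j$. By Proposition \ref{gebelein},
\[
\|\mu_N(G_h-hG_h')\|\le n^{-1/2}+\rho^{k/2}+e^{\Lambda_j}4^{-j}\le3\cdot2^{-j}\tau_j^2.
\]
So the numerator exceeds $2^{-j-2}\tau_j$ in modulus with probability at most $12\tau_j$. This proves (\ref{digit}).

\smallskip\noindent{\bf Step 2.} At most three points of $2^{-j}\mathbb Z$ lie within $2^{-j}$ of $\theta_0$. Let $\Omega_N$ be the event that $|\widehat\theta-\theta_0|\le2^{-j_0-1}$, and that $|\Phi_N(F_{\theta,j},\theta)-\theta_0|\le2^{-j-2}$ at these points for every admissible $j\ge j_0$. By (\ref{digit}),
\[
\PP(\Omega_N^c)\le\PP(|\widehat\theta-\theta_0|>2^{-j_0-1})+Ce^{-j_0^\eta}.
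\]
On $\Omega_N$, we have $|\vartheta_{j_0}-\theta_0|\le2^{-j_0}$. Suppose that $j\ge j_0$ is admissible and that $|\vartheta_j-\theta_0|\le2u$, where $u:=2^{-j-1}$. Since $\vartheta_j\in2^{-j}\mathbb Z$, the Newton value at $\vartheta_j$ is within $u/2$ of $\theta_0$. If $\vartheta_{j+1}=\vartheta_j$, this value is also within $u/2$ of $\vartheta_j$. If $\vartheta_{j+1}=\vartheta_j+u$, it is at least $\vartheta_j+u/2$, so that $\theta_0\in[\vartheta_j,\vartheta_j+2u]$. The third case is symmetric. In each case, $|\vartheta_{j+1}-\theta_0|\le u$.

\smallskip\noindent{\bf Step 3.} Let $j_*$ be the first non-admissible integer. Then $j_*\le1+\frac12\log_2n$, and $n\le N$, so the procedure reaches the level $j_1:=j_*\vee j_0$. By Step 2, $|\vartheta_{j_1}-\theta_0|\le2^{-j_1}$ on $\Omega_N$. The later moves add up to at most $2^{-j_1}$. Therefore, on $\Omega_N$,
\[
|\widetilde\theta_N-\theta_0|\le2^{1-j_*}\le2n^{-1/2}\tau_{j_*}^{-2}\le Cn^{-1/2}e^{(\log n)^{1/2+\varepsilon}}.
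\]
For the last claim, (\ref{pilotbound}) bounds the first term of the right-hand side by $C\sqrt r$.
\end{proof}

\begin{remark}
We add three comments on Theorem \ref{main}.
\begin{enumerate}
\item The bound is uniform in $N$. The average correlation affects only the confidence level, and not the rate.
\item Strongly correlated pairs have to be counted. If the sample consists of $N/q$ independent paths, each repeated $q$ times, then $N_\rho=N/q$ is the true sample size.
\item Without any condition on $v_1$, one may start the procedure from every point of $2^{-j_0}\mathbb Z$ within $2^{-j_0}$ of $\Theta$. This produces a list whose length does not depend on $N$. With probability at least $1-C\exp(-j_0^{\varepsilon/4})$, one of its elements has the stated accuracy.
\end{enumerate}
\end{remark}

\subsection{Strong correlations and generic drifts}
By Theorem \ref{main}, any uniformly consistent auxiliary estimator leads to the rate $N^{-1/2+o(1)}$ on $\mathcal C_N(\rho)$. We now construct one for a generic drift. Let $\mathcal B$ be the Banach space obtained by completing the smooth functions whose derivatives of all positive orders are bounded, for the norm $|b(0)|+\|b'\|_\infty+\|b''\|_\infty$.

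\begin{theorem}\label{generic}
There is a dense $G_\delta$ subset $\mathcal B_0$ of $\mathcal B$ with the following property. For every $b\in\mathcal B_0$ and $\rho\in(0,1)$, one can choose auxiliary estimators and integers $j_0(N)$ such that, for every $\varepsilon>0$,
\[
\lim_{N\to\infty}\ \sup_{\theta_0\in\Theta}\ \sup_{\mathcal C_N(\rho)}
\PP\left(|\widetilde\theta_N-\theta_0|>\frac{e^{(\log N)^{1/2+\varepsilon}}}{\sqrt N}\right)=0.
\]
\end{theorem}

\begin{proof}
The classes $\mathcal C_N(\rho)$ are nested, so it suffices to treat rational $\rho$. For an integer $\Lambda\ge1$, let $O(\rho,\Lambda)$ be the set of $b\in\mathcal B$ for which there are bounded Lipschitz functionals $F_1,F_2$ on $C([0,T])$ such that, for all $\theta\in\Theta$,
\begin{equation}\label{open}
[F_2(X^\theta)]_\rho<e^\Lambda,\quad\gamma(F_2(X^\theta))>e^{-\Lambda},\quad
[F_1(X^\theta)-\theta F_2(X^\theta)]_\rho<e^{-2\Lambda^2}.
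\end{equation}
By Gronwall's lemma, the left-hand sides are continuous in $(b,\theta)$. Since $\Theta$ is compact, $O(\rho,\Lambda)$ is open. Let $\mathcal B_0$ be the set of non-affine $b$ which, for each rational $\rho$, belong to $O(\rho,\Lambda)$ for infinitely many $\Lambda$. It is a $G_\delta$ set.

\smallskip\noindent{\bf Step 1.} Let $b\in O(\rho,\Lambda)$, and put $\widehat\theta:=\sum_iF_1(X^i)/\sum_iF_2(X^i)$. Then $\widehat\theta-\theta_0$ is a ratio of two empirical means. We bound its numerator by Proposition \ref{gebelein}, and its denominator by Proposition \ref{smallball} with $x=\Lambda$. This gives
\[
\limsup_{N\to\infty}\ \sup_{\theta_0\in\Theta}\ \sup_{\mathcal C_N(\rho)}
\PP(|\widehat\theta-\theta_0|>e^{-\Lambda^2/2})\le e^{-\Lambda^2/2}+C\sqrt\Lambda e^{-c\Lambda}.
\]
If $b\in\mathcal B_0$, we let $\Lambda$ increase slowly enough with $N$, and obtain a uniformly consistent estimator. We then let $j_0(N)\to\infty$ slowly enough, and apply Theorem \ref{main} with a smaller $\varepsilon$.

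It remains to prove that $\mathcal B_0$ is dense. The non-affine functions form an open dense set. By Baire's theorem, it suffices to show that a smooth $b_0$ with bounded derivatives lies in the closure of $O(\rho,\Lambda)$ for all large $\Lambda$. From now on, $X^0$ and $J$ are the solution and the Jacobian for the drift $\theta b_0$. The constants may depend on $b_0$, and all estimates are uniform in $\theta\in\Theta$.

\smallskip\noindent{\bf Step 2.} For large $\xi$, put $\epsilon:=\xi^{-3-1/H}$ and $b:=b_0+\epsilon\sin(\xi\,\cdot)$. Then $b\to b_0$ in $\mathcal B$ as $\xi\to\infty$. Take
\[
F_1(x):=-2\epsilon^{-1}\xi^{1/H-1}\cos(\xi x_T),\qquad F_2(x):=\xi^{1/H}\int_0^T\cos(\xi(x_T-x_s))ds.
\]
By Gronwall's lemma, the solution $X$ for the drift $\theta b$ satisfies, uniformly on $\mathbb W$,
\[
X_t=X_t^0+\theta\epsilon\int_0^tJ_{s,t}\sin(\xi X_s^0)ds+O(\epsilon^2\xi).
\]
Hence $F_2(X)=F_2(X^0)+O(\xi^{-2})$. Expanding $\cos(\xi X_T)$ to first order, and writing the product of sines as a difference of cosines, we also get
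\begin{align}
F_1(X)-\theta F_2(X)={}&F_1(X^0)-\theta\xi^{1/H}\int_0^TJ_{s,T}\cos(\xi(X_T^0+X_s^0))ds\nonumber\\
&+\theta\xi^{1/H}\int_0^T(J_{s,T}-1)\cos(\xi(X_T^0-X_s^0))ds+O(\xi^{-2}).\label{wiggle}
\end{align}

\smallskip\noindent{\bf Step 3.} Let $|e|_\K=1$. Let $A,\Psi$ be real functionals which are smooth along $e$, with $|\D_e\Psi|\ge c$ and $|\D_e^{l+1}\Psi|+|\D_e^lA|\le C_l$ for all $l\ge0$. Then, for every $m$ and every $\lambda\ge0$,
\begin{equation}\label{phase}
[A\cos(\lambda\Psi)]_\rho\le C_m'(1+\lambda)^{-m}.
\end{equation}
Indeed, write $w'=w^\perp+ze$ in Mehler's formula for $\mathbf T_{\rho^{1/4}}(Ae^{\mathrm i\lambda\Psi})$, and integrate by parts $m$ times in the Gaussian variable $z$.

We have $|\D_e^lX_t^0|\le C_l\|e\|_\infty^l$ for all $l\ge1$. Take first $e_t$ proportional to $t$. By (\ref{variation}), the bound (\ref{phase}) applies to $\Psi\in\{X_T^0,X_T^0+X_s^0\}$ and $A\in\{1,J_{s,T}\}$. So the first two terms of (\ref{wiggle}) tend to $0$ for the norm $[.]_\rho$.

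Now let $\delta:=T-s$. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $\R_-$ and to $1$ on $[1,\infty)$. It belongs to the Cameron-Martin space of the two-sided fractional Brownian motion, because $\int|\omega|^{2H-1}|\widehat{\chi'}(\omega)|^2d\omega<\infty$. By self-similarity and stationarity of the increments, the path $t\mapsto\delta^H\chi((t-s)/\delta)$ has norm at most $C$ in $\K$. Its norm is at least $1$, since its increment on $[s,T]$ is $\delta^H$. Let $e$ be this path, normalized. Moving along $e$ leaves $X_s^0$ unchanged, and $|\D_eX_T^0|\ge c\delta^H$ by (\ref{variation}). So (\ref{phase}) applies to
\[
\Psi=\delta^{-H}(X_T^0-X_s^0),\qquad\lambda=\xi\delta^H,\qquad A\in\{1,(J_{s,T}-1)/\delta\}.
\]
For $m>2/H$, the third term of (\ref{wiggle}) therefore has $[.]_\rho$-norm at most
\[
C\xi^{1/H}\int_0^T\delta(1+\xi\delta^H)^{-m}d\delta\le C\xi^{-1/H}.
\]
In the same way, $[F_2(X^0)]_\rho\le C$.

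Finally, substitute $\delta=u\xi^{-1/H}$ in $\gamma(F_2(X^0))$. For fixed $u$, the contribution of the drift to $\xi(X_T^0-X_s^0)$ tends to $0$ in $\mathbb L^1$, because $H<1$. The bound (\ref{phase}) and $|\gamma(.)|\le[.]_\rho$ provide a dominating function. Hence
\[
\gamma(F_2(X^0))\xrightarrow[\xi\to\infty]{}\int_0^\infty e^{-\sigma^2u^{2H}/2}du>0.
\]
Thus, for each large $\Lambda$, the conditions (\ref{open}) hold for all large enough $\xi$.
\end{proof}

\section{Case of polynomially small correlations}
Fix an integer $K\ge1$, and put
\[
\mathcal I_K(\theta):=\|\Pi_{>K}S_\theta\|^2.
\]
The Fisher information of one copy is $\|S_\theta\|^2$. If $b$ is not affine, then $\mathcal I_K>0$ on $\Theta$, by Proposition \ref{tail}. We denote the distribution function of $\mathcal N(0,1)$ by $\phi$.

Compute $\widetilde\theta_N$ from the estimator (\ref{pilot}) with $j_0=2+\lfloor\sqrt{\log N}\rfloor$, and let $\overline\theta$ be the nearest point of $N^{-1/3}\mathbb Z$. For each $\theta$, fix a cylindrical polynomial $F_\theta^N\in\bigoplus_{K<k\le\log N}\mathcal H_k$ within $1/N$ of the projection of $S_\theta$ onto this space. Define
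\[
\widetilde\theta_N^K:=\Phi_N(F_{\overline\theta}^N,\overline\theta)\quad\text{and}\quad\overline D_N:=|D_N(F_{\overline\theta}^N,\overline\theta)|.
\]

\begin{theorem}\label{clt}
Let $b$ be non-affine. Consider true parameters $\theta_0=\theta_0(N)\in\Theta$ converging to $\theta_*$, and couplings such that
\begin{equation}\label{summable}
\sum_{i\ne\ell}\rho_{i,\ell}^{K+1}=o(N).
\end{equation}
Then $\sqrt N(\widetilde\theta_N^K-\theta_0)$ converges in law to $\mathcal N(0,1/\mathcal I_K(\theta_*))$, and $\overline D_N\to\mathcal I_K(\theta_*)$ in probability. In particular, $\widetilde\theta_N^K\pm\phi^{-1}(1-\alpha/2)(N\overline D_N)^{-1/2}$ is a confidence interval of asymptotic level $1-\alpha$.
\end{theorem}

\begin{proof}
Put $F_*:=\Pi_{>K}S_{\theta_*}$.

\smallskip\noindent{\bf Step 1.} By (\ref{summable}), $Nv_{K+1}\to1$ and $|\mathcal R_N(1/2)|=o(N)$. By Jensen's inequality, $v_1=O(N^{-1/(K+1)})$. Theorem \ref{main} and (\ref{pilotbound}) then give $\widetilde\theta_N-\theta_0=o_\PP(N^{-1/3})$. With probability tending to $1$, $\overline\theta$ is therefore one of at most three deterministic points $\theta$ such that $|\theta-\theta_0|\le N^{-1/3}$.

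Along any sequence of such points, $F=F_\theta^N$ tends to $F_*$ in $\mathbb L^2(\gamma)$. By Lemma \ref{taylor} and Proposition \ref{gebelein}, the mean of $\mu_N(G_h')$ tends to $\mathcal I_K(\theta_*)$, and its variance is at most $Cv_1(\log N)^2\to0$. Moreover,
\[
\sqrt N\|\mu_N(G_h-hG_h'-F_*)\|\le CN^{-1/6}(\log N)^2+\sqrt{Nv_{K+1}}\|F-F_*\|\to0.
\]
By (\ref{newton}), $\sqrt N(\widetilde\theta_N^K-\theta_0)=\sqrt N\mu_N(F_*)/\mathcal I_K(\theta_*)+o_\PP(1)$.

\smallskip\noindent{\bf Step 2.} We use Nourdin \& Peccati \cite{NP}, Theorem 6.3.1. It states that centered variables are asymptotically normal if the variances of their chaos components converge, the tails of the series of these variances are uniformly small, and all the nontrivial contractions of each kernel tend to $0$.

By (\ref{covariance}) and (\ref{summable}), the variance of $\sqrt N\mu_N(\Pi_kF_*)$ is $(1+o(1))\|\Pi_kF_*\|^2$, uniformly in $k>K$. Its kernel is $f_N=N^{-1/2}\sum_i\iota_i^{\otimes k}f$, where $f$ is the kernel of $\Pi_kF_*$. For $1\le q<k$,
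\[
\|f_N\otimes_qf_N\|^2\le\frac{\|f\|^4}{N^2}\sum_{i,\ell,i',\ell'}(\rho_{i,\ell}\rho_{i',\ell'})^q(\rho_{i,i'}\rho_{\ell,\ell'})^{k-q}.
\]
The sum of $(\rho_{i,\ell}\rho_{i',\ell'})^k$ is $O(N^2)$ over all quadruples, and $o(N^2)$ over those with $i\ne\ell$ or $i'\ne\ell'$. By H\"older's inequality with exponents $k/q$ and $k/(k-q)$, the latter quadruples contribute $o(N^2)$ to the sum above. By symmetry, so do those with $i\ne i'$ or $\ell\ne\ell'$. The remaining $N$ quadruples have four equal indices. So the contractions tend to $0$, and $\sqrt N\mu_N(F_*)$ converges in law to $\mathcal N(0,\mathcal I_K(\theta_*))$.
\end{proof}

The next theorem shows that the information in the first $K$ chaoses is lost for every estimator.

\begin{theorem}\label{lower}
Let $r_N\to0$ with $Nr_N^K\to\infty$, and let $\theta_*$ be an interior point of $\Theta$. For every sequence of estimators $T_N$ and every $t>0$,
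\[
\lim_{U\to\infty}\liminf_{N\to\infty}\sup_{|\theta_0-\theta_*|\le U/\sqrt N}\ \sup_{\mathcal C_N(r_N)}
\PP(\sqrt N|T_N-\theta_0|>t)\ge2-2\phi\left(t\sqrt{\mathcal I_K(\theta_*)}\right).
\]
\end{theorem}

\begin{proof}
Write $r=r_N$, $S=S_{\theta_*}$ and $a=a_{\theta_*}$. Orthonormalizing the values of $B$ on a finite grid gives a linear map $\xi:\mathbb W\to\R^d$, whose law under $\gamma$ is $\mathcal N(0,{\rm Id})$. Denote the monic Hermite polynomials by $\He$, and write, with multi-indices $\beta$,
\[
P:=\E(S-\Pi_{>K}S\mid\xi)=\sum_{1\le|\beta|\le K}c_\beta\frac{\He_\beta(\xi)}{\beta!}.
\]
As the grid is refined, $I:=\|S-P\|^2$ tends to $\mathcal I_K(\theta_*)$. It suffices to prove the bound with $I$ in place of $\mathcal I_K(\theta_*)$.

\smallskip\noindent{\bf Step 1.} We define a prior on $\mathcal C_N(r)$. For $z_1,\dots,z_N$ in the unit ball of $\R^d$, put
\[
\xi(B^i)=\sqrt r\,Gz_i+({\rm Id}-rz_iz_i^*)^{1/2}\zeta_i,
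\]
where $G\in\R$ and $\zeta_1,\dots,\zeta_N\in\R^d$ are independent and standard normal. The components of the $B^i$'s orthogonal to $\xi$ are taken independent of each other and of these variables. This coupling belongs to $\mathcal C_N(r)$. Given $G=g$, the $B^i$'s are independent. By Bayes' formula, their densities with respect to $\gamma$ are $M_g(\sqrt rz_i,\xi)$, where
\[
M_g(y,\xi):=\frac1{\sqrt{1-|y|^2}}\exp\left(\frac{g^2}2-\frac{(g-\langle y,\xi\rangle)^2}{2(1-|y|^2)}\right)
=\sum_\beta y^\beta\He_{|\beta|}(g)\frac{\He_\beta(\xi)}{\beta!}
\]
is Mehler's kernel. Its $k$-th chaos component has squared norm $|y|^{2k}\He_k(g)^2/k!\le C_g|y|^{2k}$.

Let $\pi$ be the uniform law on the unit ball. For $1\le|\beta|\le K$, choose polynomials $q_\beta$ such that $\frac12\int q_\beta(z)z^{\beta'}\pi(dz)=\mathbf 1_{\beta=\beta'}$ whenever $0\le|\beta'|\le K$. There is $c_0>0$ such that
\[
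\pi_m:=\frac12\delta_0+\frac12\Big(1+\sum_\beta m_\beta q_\beta\Big)\pi
\]
is a probability measure when $\|m\|_\infty\le2c_0$. Draw $m$ uniformly in $\{\|m\|_\infty\le c_0\}$, and then draw the $z_i$'s independently from $\pi_m$, all independently of the Gaussian variables. Let $\overline\PP_u$ be the resulting law of the data when $\theta_0=\theta_*+h$, with $h:=u/\sqrt N$.

Given $m$ and $G=g$, the $B^i$'s are i.i.d.\ with density
\[
p_{m,g}:=\int M_g(\sqrt rz,\xi(.))\pi_m(dz).
\]
For fixed $g$ and large $N$, uniformly in $m$, this density takes its values in $[1/2,C_g]$, is $C_g\sqrt r$-Lipschitz as a function of $\xi$, and tends to $1$ in $\mathbb L^2(\gamma)$.

\smallskip\noindent{\bf Step 2.} Fix $u$, and put
\[
\Delta_\beta:=-\frac{hc_\beta}{r^{|\beta|/2}\He_{|\beta|}(g)}\ ;\quad1\le|\beta|\le K.
\]
We replace $\Delta$ by $0$ when $\|\Delta\|_\infty>c_0$. Since $Nr^K\to\infty$, the displayed quantities tend to $0$ for almost every $g$. The law of $m+\Delta$ then tends to that of $m$ in total variation. By dominated convergence, replacing $p_{m,g}$ by $p_{m+\Delta,g}$ in the mixture changes $\overline\PP_u$ by $o(1)$ in total variation.

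Now fix $(m,g)$. By the choice of the $q_\beta$'s, in $\mathbb L^2(\gamma)$,
\[
p_{m+\Delta,g}-p_{m,g}=-hP+O(\|\Delta\|_\infty r^{(K+1)/2})=-hP+O(|h|\sqrt r).
\]
In the modified mixture, the residuals $Y_{\theta_*}(X^i)$ are i.i.d.\ given $(m,g)$. By (\ref{residual}) and (\ref{girsanov}), their density is
\[
f_u(w)=p_{m+\Delta,g}(w-ha(w))L_h(w),
\]
and $f_0=p_{m,g}$. Since $|\xi(a)|\le|a|_\K$, the properties listed in Step 1 and (\ref{girsanov}) give
\[
\sqrt N\left(\frac{f_u}{f_0}-1\right)\to u(S-P)\quad\text{in }\mathbb L^2(\gamma).
\]
The left-hand side is centered under $f_0\gamma$, and $f_0$ is bounded and tends to $1$. By Lindeberg's theorem and a second order expansion of the logarithm, the log-likelihood ratio of the $N$ residuals is
\[
u\Xi_N-\tfrac12u^2I+o_\PP(1)
\]
under $(f_0\gamma)^{\otimes N}$, where $\Xi_N$ does not depend on $u$ and converges in law to $\mathcal N(0,I)$. The likelihood ratios and their limits have mean $1$, so the ratios are uniformly integrable. The conditional total variation distances thus converge to those of the Gaussian shift model. Integrating over $(m,g)$, we obtain
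\begin{equation}\label{tv}
\limsup_{N\to\infty}d_{\rm TV}(\overline\PP_u,\overline\PP_{u'})\le2\phi\left(\tfrac12|u-u'|\sqrt I\right)-1.
\end{equation}

\smallskip\noindent{\bf Step 3.} Let $t'>t$, $u_l:=2lt'$ for $0\le l\le M$, and $\widehat u:=\sqrt N(T_N-\theta_*)$. Applying (\ref{tv}) to the event $\{\widehat u>u_l+t'\}$ gives
\[
\overline\PP_{u_l}(\widehat u-u_l>t)+\overline\PP_{u_{l+1}}(\widehat u-u_{l+1}<-t)\ge2-2\phi(t'\sqrt I)-o(1).
\]
Summing over $l<M$, we get
\[
\max_{l\le M}\overline\PP_{u_l}(|\widehat u-u_l|>t)\ge\frac M{M+1}\left(2-2\phi(t'\sqrt I)\right)-o(1).
\]
Each $\overline\PP_{u_l}$ is an average over couplings in $\mathcal C_N(r)$. It remains to let $M\to\infty$ and $t'\downarrow t$.
\end{proof}

\begin{remark}
If $r_N=N^{-s}$ with $1/(K+1)<s<1/K$, then $Nr_N^K\to\infty$, and (\ref{summable}) holds on $\mathcal C_N(r_N)$. For a non-affine $b$, the estimator $\widetilde\theta_N^K$ thus attains the bound of Theorem \ref{lower}, and the asymptotic minimax variance is $1/\mathcal I_K(\theta_*)$.

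If $r_N=N^{-o(1)}$, for instance if $r_N$ is constant, then $\mathcal C_N(r_N)$ eventually contains $\mathcal C_N(N^{-1/(2K)})$, for each $K$. Since $\mathcal I_K\to0$ as $K\to\infty$, no estimator has the rate $N^{-1/2}$ uniformly on this class.
\end{remark}

\section{Case of an affine drift}
When $b$ is affine, a change of the parameter can be absorbed by a change of the coupling.

\begin{proposition}\label{affine}
If $b$ is affine, there is $c>0$ such that, for every $N$, every $r\in(0,1)$ and every estimator $T_N$,
\[
\sup_{\theta_0\in\Theta}\ \sup_{\mathcal C_N(r)}\PP(|T_N-\theta_0|\ge cr)\ge\frac14.
\]
\end{proposition}

\begin{proof}
For $g\in\K$ and a bounded nonnegative operator $\Sigma$ on $\K$, let $\mathcal N(g,\Sigma)$ be the Gaussian law on $\mathbb W$ with mean $g$ and covariance $\langle\Sigma\mathsf k_s,\mathsf k_t\rangle_\K$, where $\mathsf k_t:=\E(B_tB_.)$. Thus $\gamma=\mathcal N(0,{\rm Id})$. If $0\le\Sigma\le r\,{\rm Id}$, put $B^i=Z^0+Z^i$, with independent $Z^0\sim\mathcal N(0,\Sigma)$ and $Z^1,\dots,Z^N\sim\mathcal N(0,{\rm Id}-\Sigma)$. This defines a coupling in $\mathcal C_N(r)$.

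Let $\theta':=\theta_{\max}$ and $\theta:=\theta'-h$, where $h:=2cr$ and $c$ is small. Since $b$ is affine, $a_{\theta'}(w)=g+\mathcal Vw$ with $g\in\K$ and $\mathcal V$ linear. The restriction of $\mathcal V$ to $\K$ is Hilbert-Schmidt, because $\E(|\mathcal VB|_\K^2)<\infty$. So $\Gamma:=({\rm Id}+h\mathcal V)({\rm Id}+h\mathcal V)^*$ satisfies $\|\Gamma-{\rm Id}\|_{\rm HS}\le Ch$. We compare
\[
\text{$\theta'$ with }\Sigma':=\frac r2{\rm Id}\qquad\text{and}\qquad\text{$\theta$ with }\Sigma:={\rm Id}-\left(1-\frac r2\right)\Gamma.
\]
For small $c$, we have $\theta\in\Theta$ and $0\le\Sigma\le r\,{\rm Id}$. By (\ref{residual}), in both models, the residuals $Y_\theta(X^i)$ are the sum of a common term and of independent terms with law $\mathcal N(0,(1-r/2)\Gamma)$. The common term has law $\mathcal N(hg,r\Gamma/2)$ in the first model, and $\mathcal N(0,\Sigma)$ in the second one.

After multiplication by $\sqrt{2/r}$, each common term has a law of the form $\mathcal N(m,{\rm Id}+A)$, with $|m|_\K+\|A\|_{\rm HS}\le Cc$. Let $\lambda_l$ be the eigenvalues of $A$. For small $c$, the Kullback-Leibler divergence of this law from $\gamma$ is
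\[
\frac12|m|_\K^2+\frac12\sum_l(\lambda_l-\log(1+\lambda_l))\le\frac12\left(|m|_\K^2+\|A\|_{\rm HS}^2\right).
\]
By Pinsker's inequality, the laws of the two common terms are within $1/2$ in total variation when $c$ is small enough. The same holds for the laws of the data, whatever $N$ is. The event $\{|T_N-\theta|<cr\}$ is disjoint from $\{|T_N-\theta'|<cr\}$, so the two error probabilities add up to at least $1/2$.
\end{proof}

\section{Conclusion and perspectives}
For jointly Gaussian noises with an unknown coupling in $\mathcal C_N(r_N)$, we have obtained the following picture.
\begin{enumerate}
\item For an affine drift, the minimax error is at least of order $r_N$.
\item For every non-affine drift, the minimax rate is $N^{-1/2+o(1)}$ as soon as $r_N\to0$. For a generic drift, this remains true when $r_N$ is any constant less than $1$.
\item For a non-affine drift and $r_N=N^{-s}$ with $1/(K+1)<s<1/K$, the rate is $N^{-1/2}$ and the optimal variance is $1/\mathcal I_K$.
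\end{enumerate}
Several questions remain open. We do not know whether the conclusion of Theorem \ref{generic} holds for every non-affine drift, in particular for analytic ones. By Theorem \ref{main}, this reduces to the existence of a uniformly consistent estimator. The exact size of the subpolynomial factor is also unknown. For a vector parameter, the denominator in (\ref{newton}) becomes a random matrix, and the invertibility of its mean no longer gives a small ball estimate. Finally, $\widetilde\theta_N$ is an explicit function of the data, but we have not bounded the cost of computing the polynomials $F_{\theta,j}$.

\begin{thebibliography}{99}
\bibitem{ACM} C. Amorino, L. Coutin and N. Marie. Fixed-point estimation of the drift parameter in stochastic differential equations driven by rough multiplicative fractional noise. arXiv:2507.09787, 2025.
\bibitem{AS} D. Azriel and A. Schwartzman. The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 2015.
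\bibitem{BJW} S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.
\bibitem{BM} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 1983.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{CGC} F. Comte and V. Genon-Catalot. Nonparametric drift estimation for i.i.d.\ paths of stochastic differential equations. \emph{Ann. Statist.} 48, 2020.
\bibitem{CM21} F. Comte and N. Marie. Nonparametric estimation for i.i.d.\ paths of fractional SDE. \emph{Stat. Inference Stoch. Process.} 24, 2021.
\bibitem{CM23} F. Comte and N. Marie. Nonparametric drift estimation from diffusions with correlated Brownian motions. \emph{J. Multivariate Anal.} 198, 2023.
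\bibitem{CN} F. Comte and B. Neubert. Adaptive nonparametric regression from repeated measurements under common noise. arXiv:2606.30000, 2026.
\bibitem{E} B. Efron. Correlated $z$-values and the accuracy of large-scale statistical estimates. \emph{J. Amer. Statist. Assoc.} 105, 2010.
\bibitem{G} H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 1941.
\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou. Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. \emph{Stochastics} 91, 2019.
\bibitem{HPS} T. Huschto, M. Podolskij and S. Sager. The asymptotic error of chaos expansion approximations for stochastic differential equations. arXiv:1906.01209, 2019.
\bibitem{KLB} M. L. Kleptsyna and A. Le Breton. Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5, 2002.
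\bibitem{L} B. Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.
\bibitem{M23} N. Marie. On a computable Skorokhod's integral based estimator of the drift parameter in fractional SDE. arXiv:2301.05341, 2023.
\bibitem{M25} N. Marie. Nonparametric estimation from correlated copies of a drifted process. arXiv:2508.05259, 2025.
\bibitem{NSV} F. Nazarov, M. Sodin and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. \emph{Israel J. Math.} 133, 2003.
\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{N} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.
\bibitem{NO} D. Nualart and Y. Ouknine. Regularization of differential equations by fractional noise. \emph{Stochastic Process. Appl.} 102, 2002.
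\bibitem{TV} C. A. Tudor and F. Viens. Statistical aspects of the fractional stochastic calculus. \emph{Ann. Statist.} 35, 2007.
\bibitem{V} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{WL} R. P. Waterman and B. G. Lindsay. Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1996.
\end{thebibliography}
\end{document}
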